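# A Halving Proof of the Mistake Bound for Maximum Entropy Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Long and Wu's theorem that on-line maximum entropy voting, with $n$ base classifiers and margin $\gamma$, makes at most $\frac{\ln n}{2\gamma^2}$ mistakes. The proof splits the entropy of the weights into the entropy of the vote and a concave remainder, and shows that correcting a mistake cannot increase the remainder. It needs no relative entropy, no projection theorem and no distance between weight vectors. The same argument covers priors, general thresholds, disjunctions and the relaxed algorithm.

## 1 Introduction

This paper concerns on-line learning with a weighted vote of $n$ base classifiers. On trial $t$, the learner sees their predictions $\mathbf{x}_t \in \{0,1\}^n$, guesses a label, and is then told the true label $y_t \in \{0,1\}$. A wrong guess is a *mistake*.

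The algorithm $\mathrm{OME}_\gamma$ is based on the maximum entropy discrimination of Jaakkola, Meila and Jebara [5]. Among the weightings that classify all earlier examples with margin $\gamma$, it votes with the one of largest entropy. Long and Wu [9] proved that it makes at most $\frac{\ln n}{2\gamma^2}$ mistakes if some fixed weighting has margin $\gamma$ throughout. This matches Littlestone's bound [7] for Weighted Majority [8]. We give a simpler proof of their theorem. All the mistake bounds below are theirs.

Long and Wu bound the variation distance between consecutive weightings. They convert it to a relative entropy by Pinsker's inequality [10], and convert that to a loss of entropy by Csiszár's Pythagorean inequality [4]. The shortest alternative we know applies the standard tools of on-line convex optimization [2, 11]: negative entropy is strongly convex in the $\ell_1$ norm, and a strongly convex function grows quadratically away from its constrained minimum. This strong convexity is an equivalent form of Pinsker's inequality, so both routes rest on a quantitative estimate of the curvature of entropy in $n$ dimensions.

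Our proof needs no such estimate. On a given trial the base classifiers form two camps, the right and the wrong. The entropy of a weighting is the entropy of the choice of camp plus the entropy within the camps. After a mistake, walk in a straight line from the old weighting to the new one. At the start, the total has nonpositive slope, because the old weighting was optimal. The first part has nonnegative slope, because the right camp holds at most half the weight. So the second part starts with nonpositive slope and, being concave, never rises. From the point where the vote is tied, the total therefore loses at least as much entropy as a fair coin loses by acquiring bias $\gamma$.

The use of entropy as a potential is taken from [9]. Examining a slope at a constrained optimum is also the first step in the proof of Csiszár's inequality, and grouping outcomes into two sets is familiar from the textbook proof of Pinsker's [3]. Our contribution is to observe that the entropy within the camps is monotone, and to measure the loss from the tie. We are not aware of an earlier analysis along these lines. Concavity is then all that is needed in $n$ dimensions, and we never compute a gradient or Hessian. The argument also gives the best possible constant for the loss per mistake. Strong convexity does not give this constant, and [9] obtains it with a further lemma.

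For $\gamma = 1/2$, the algorithm is the Halving Algorithm [1, 6], where each mistake costs a full bit. The proof can be read as the halving argument with a fraction of a bit in place of a whole one.

## 2 Preliminaries

A *weighting* is a probability distribution $\mathbf{v}$ on $\{1,\dots,n\}$. We write $\mathbf{v}(A)=\sum_{i\in A}v_i$. A term $s\ln(\cdot)$ is read as $0$ when $s=0$.

### 2.1 Margins

Fix $0<\gamma\le 1/2$. Let $A_t=\{i : x_{t,i}=y_t\}$ be the set of base classifiers that are right on trial $t$. A weighting $\mathbf{v}$ *has margin $\gamma$* on that trial if $\mathbf{v}(A_t)\ge 1/2+\gamma$. Equivalently, $\mathbf{v}\cdot\mathbf{x}_t\ge 1/2+\gamma$ if $y_t=1$, and $\mathbf{v}\cdot\mathbf{x}_t\le 1/2-\gamma$ if $y_t=0$.

### 2.2 Entropy

The entropy $H(\mathbf{v})=\sum_i v_i\ln(1/v_i)$ lies in $[0,\ln n]$. The entropy of a coin is
$$h(u)=u\ln\frac1u+(1-u)\ln\frac1{1-u}.$$
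Its slope $h'(u)=\ln\frac{1-u}{u}$ is nonnegative for $u\le 1/2$, with right derivative $+\infty$ at $0$. Since $h'(1/2)=0$ and $h''(u)=-\frac{1}{u(1-u)}\le -4$,
$$h(1/2)-h(1/2+\gamma)\ge 2\gamma^2. \qquad (1)$$

The next lemma is the familiar concavity of conditional entropy (see [3]).

**Lemma 1** *For every set $A$, the function $H(\mathbf{v})-h(\mathbf{v}(A))$ is concave in $\mathbf{v}$.*

**Proof**: Put $w_i=\mathbf{v}(A)$ for $i\in A$ and $w_i=1-\mathbf{v}(A)$ otherwise. The function equals $\sum_i v_i\ln(w_i/v_i)$, and
$$v_i\ln(w_i/v_i)=\inf_{c>0}\,(cw_i-v_i-v_i\ln c).$$
For $v_i>0$ this is $\ln z\le z-1$ at $z=cw_i/v_i$, with equality at $z=1$. For $v_i=0$ both sides vanish. Each term is thus an infimum of affine functions of $\mathbf{v}$, and so is concave. ∎

## 3 The Mistake Bound

Let $C_t$ be the closed convex set of weightings that have margin $\gamma$ on all trials before $t$. On trial $t$, the algorithm $\mathrm{OME}_\gamma$

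- takes $\mathbf{p}_t$ to be the member of $C_t$ of largest entropy, and
- predicts $1$ if $\mathbf{p}_t\cdot\mathbf{x}_t\ge 1/2$, and $0$ otherwise.

**Theorem 2 ([9], Theorem 3)** *Suppose some weighting $\mathbf{p}^*$ has margin $\gamma$ on every trial. Then $\mathrm{OME}_\gamma$ makes at most $\frac{\ln n}{2\gamma^2}$ mistakes.*

**Proof**: The sets $C_t$ are nested and contain $\mathbf{p}^*$, so $H(\mathbf{p}_t)$ is a nonincreasing sequence in $[0,\ln n]$. It suffices to show that each mistake lowers it by at least $2\gamma^2$.

If trial $t$ is a mistake, then
$$\alpha:=\mathbf{p}_t(A_t)\le 1/2 \qquad\text{and}\qquad \beta:=\mathbf{p}_{t+1}(A_t)\ge 1/2+\gamma .$$
For $u\in[\alpha,\beta]$, let $f(u)$ be the entropy of the point on the segment from $\mathbf{p}_t$ to $\mathbf{p}_{t+1}$ that gives $A_t$ weight $u$. This point is an affine function of $u$, so $g=f-h$ is concave by Lemma 1.

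The segment lies in $C_t$, so $f(u)\le f(\alpha)$, that is, $g(u)-g(\alpha)\le h(\alpha)-h(u)$. Dividing by $u-\alpha$ and letting $u\downarrow\alpha$ shows that the right derivative of $g$ at $\alpha$ is at most $-h'(\alpha)\le 0$. Being concave, $g$ is therefore nonincreasing. In particular $g(1/2)\ge g(\beta)$, so
$$H(\mathbf{p}_t)-H(\mathbf{p}_{t+1})\;\ge\; f(1/2)-f(\beta)\;\ge\; h(1/2)-h(\beta)\;\ge\; h(1/2)-h(1/2+\gamma). \qquad (2)$$
By (1), this is at least $2\gamma^2$. ∎

Inequality (1), the fair-coin case of Pinsker's inequality, serves only to put the bound in its usual form. Stopping at (2) gives the stronger bound
$$\frac{\ln n}{\ln 2-h(1/2+\gamma)},$$
which is the halving bound $\log_2 n$ when $\gamma=1/2$. The constant in (2) cannot be improved: equality holds for $n=2$, $\mathbf{x}_1=(1,0)$ and $y_1=0$.

The proof of the main theorem is now complete, and the rest of the paper recovers the refinements in [9]. The first two use the fact that adding an affine function preserves concavity. To state them, write $D(\mathbf{v}\|\mathbf{q})=\sum_i v_i\ln(v_i/q_i)$.

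**Theorem 3 ([9], Theorem 4)** *Let $\mathbf{p}_1$ be any weighting, and let $\mathbf{p}_t$ instead minimize $D(\cdot\|\mathbf{p}_1)$ over $C_t$. Under the hypothesis of Theorem 2, there are at most $\frac{D(\mathbf{p}^*\|\mathbf{p}_1)}{2\gamma^2}$ mistakes.*

**Proof**: We may assume that the bound is finite, and discard the indices where $\mathbf{p}_1$ vanishes. Replace $H(\mathbf{v})$ by $-D(\mathbf{v}\|\mathbf{p}_1)=H(\mathbf{v})+\sum_i v_i\ln p_{1,i}$. This adds an affine function to $g$, so (2) follows as before. The new potential starts at $0$, never increases, and never falls below $-D(\mathbf{p}^*\|\mathbf{p}_1)$. ∎

## 4 Other Thresholds and Disjunctions

Fix a threshold $b\in(0,1)$ and margins $0<\gamma_+\le 1-b$ and $0<\gamma_-\le b$. The *constraint of trial $t$* is now $\mathbf{v}\cdot\mathbf{x}_t\ge b+\gamma_+$ if $y_t=1$, and $\mathbf{v}\cdot\mathbf{x}_t\le b-\gamma_-$ if $y_t=0$. The algorithm $\mathrm{OME}_{b,\gamma_+,\gamma_-}$ maximizes entropy under the earlier constraints, and predicts $1$ exactly when $\mathbf{p}_t\cdot\mathbf{x}_t\ge b$. Let
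$$d(u\|\theta)=u\ln\frac u\theta+(1-u)\ln\frac{1-u}{1-\theta}.$$

**Theorem 4 ([9], Theorem 6)** *If some weighting satisfies the constraint of every trial, then $\mathrm{OME}_{b,\gamma_+,\gamma_-}$ makes at most*
$$\frac{\ln n}{\min\{d(b+\gamma_+\|b),\,d(b-\gamma_-\|b)\}}$$
*mistakes.*

**Proof**: Suppose trial $t$ is a mistake. Put $(\theta,\delta)=(b,\gamma_+)$ if $y_t=1$, and $(\theta,\delta)=(1-b,\gamma_-)$ if $y_t=0$. With $\alpha$, $\beta$ and $f$ defined as before, $\alpha\le\theta$ and $\beta\ge\theta+\delta$.

The function $\tilde h(u)=-d(u\|\theta)$ is $h$ minus its tangent line at $\theta$. So $f-\tilde h$ is concave and $\tilde h'(\alpha)\ge0$. As in Theorem 2, it follows that $f-\tilde h$ is nonincreasing, and
$$H(\mathbf{p}_t)-H(\mathbf{p}_{t+1})\ge f(\theta)-f(\beta)\ge \tilde h(\theta)-\tilde h(\beta)\ge d(\theta+\delta\|\theta).$$
The right side is $d(b+\gamma_+\|b)$ if $y_t=1$, and $d(b-\gamma_-\|b)$ if $y_t=0$. These losses total at most $\ln n$. ∎

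**Corollary 5 ([9], Corollary 7)** *Suppose the labels are given by a fixed disjunction of $k\ge1$ of the features. With $b=1/(ek)$, $\gamma_+=1/k-b$ and $\gamma_-=b$, the algorithm makes at most $ek\ln n$ mistakes.*

**Proof**: The uniform weighting on those $k$ features satisfies every constraint. Since $s\ln(s/w)\ge s-w$, we have $d(0\|b)\ge b$ and
$$d(1/k\|b)\ge \tfrac1k+\left(1-\tfrac1k\right)-(1-b)=b .$$
Now apply Theorem 4. ∎

## 5 Relaxed Algorithms

Long and Wu observed that the learner need not store all its constraints. A *relaxed* algorithm keeps a closed convex set $K_t$ of weightings, initially all of them, and votes with its maximum entropy member $\mathbf{p}_t$.

- After a correct prediction, it sets $K_{t+1}=K_t$.
- After a mistake, it enlarges $K_t$ to a closed convex set $S_t$ on which $\mathbf{p}_t$ still has the largest entropy. Then $K_{t+1}$ consists of the members of $S_t$ that satisfy the constraint of trial $t$.

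Their algorithm ROME takes $S_t$ to be a halfspace tangent at $\mathbf{p}_t$ to a level set of the entropy.

**Proposition 6** *The bounds of Theorems 2 and 4 hold, under the same hypotheses, for every relaxed algorithm.*

**Proof**: A weighting that satisfies all the constraints stays in $K_t$, so the algorithm is well defined. A correct prediction leaves the entropy unchanged. After a mistake, $\mathbf{p}_{t+1}$ satisfies the new constraint, and the segment from $\mathbf{p}_t$ to $\mathbf{p}_{t+1}$ lies in $S_t$. The earlier proofs therefore apply with $S_t$ in place of $C_t$. ∎
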